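# Matching Rates and the Price of Symmetry for Federated Probe-Logit Distillation with Arbitrary Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sites that cannot pool their records can still pool their predictions. Each of $K$ sites sends $B$ bits about its logits over $V$ categories, and a server combines the messages. Dubey and Huo showed that averaging dithered scalar quantizers has Kullback–Leibler cost of order $L^2K^{-1}2^{-2B/V}$, where $L$ bounds the logits, and that a class of unbiased scalar quantizers cannot improve the dependence on $K$ and $B$. We determine the minimax cost of averaging when vector and biased quantizers are also allowed. For every $B\ge V$ it is $\min(L^2,1)K^{-1}2^{-2B/(V-1)}$, up to absolute constants and without side conditions. Unequal links obey a corresponding formula. We then answer their open question about symmetric protocols, which use identical encoders and an arbitrary permutation-invariant decoder. For fixed $B$ and $V$, the symmetric minimax risk has exact order $K^{-(2^B-1)/(V-1)}$. For all parameters, a sampling capacity determines the exponent of the risk up to a factor $1+O(V^{-1/2}\log V)$, and this precision is optimal apart from the logarithm.

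## 1 Introduction

A group of hospitals may each hold a language model trained on records that must stay where they are. Federated distillation lets them build a common predictor by reporting their models' outputs on public inputs. With vocabularies of tens of thousands of tokens these reports must be compressed, and the statistical question is how much accuracy the compression has to cost.

Dubey and Huo (2026a), henceforth DH, study this question for Federated Probe-Logit Distillation (FPLD), in which the server averages quantized logits. Their Theorems 1 and 2 give the rate $L^2K^{-1}2^{-2B/V}$ for one dithered quantizer, under non-degeneracy and small-error conditions. Their Proposition 3 extends the floor $K^{-1}2^{-2B/V}$ to unbiased scalar quantizers of bounded resolution. Nodes that play different roles can instead make the risk exponentially small in $K$. Their Proposition 13 leaves open whether this exponential gap persists for all protocols that treat the nodes symmetrically.

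Two neighboring literatures are relevant. For squared error, there are lower bounds for unbiased compressors (Safaryan et al., 2022), and coordinated nodes can beat independent averaging (Suresh et al., 2022; Vardhan and Mazumdar, 2026). For unordered messages, there are coding theorems for permutation channels (Makur, 2020; Tang and Polyanskiy, 2021) and sampling channels (Gerzon et al., 2024; Tamir and Weinberger, 2025). To our knowledge, neither literature gives the minimax KL risk of logit averaging or of symmetric protocols.

**Statistical reading of the rates.** Averaging uses additional nodes to reduce variance. An unrestricted protocol uses them to lengthen a single codeword. A symmetric protocol uses them as independent samples from a distribution that it is free to design. For fixed $B\ge V$ and $L$, the three risks have orders

$$
K^{-1}\ \ \text{(averaging)},\qquad K^{-(2^B-1)/(V-1)}\ \ \text{(symmetric)},\qquad 2^{-2KB/(V-1)}\ \ \text{(unrestricted)}.
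$$

**Contributions.**

1. **An upper bound that does not grow with the cap (Theorem 1).** A new unbiased quantizer replaces $L^2$ by $\min(L^2,1)$. There is no small-error condition and no cubic remainder.
2. **A matching lower bound for arbitrary quantizers (Theorem 2).** The bound covers vector quantizers, biased quantizers and unequal budgets. It needs no bound on resolution and no independence across coordinates.
3. **The price of symmetry (Theorems 5 and 6, Proposition 7).** We characterize the symmetric risk for all $(K,B,V,L)$. The exponential gap persists as $K\to\infty$, but the $K^{-1}$ floor does not. For small federations, symmetry costs only a constant factor (Corollary 8).

**Scope.** Like the matching theorem of DH, our minimax results isolate bandwidth by giving every node the population logit. Only Theorem 1 allows the local logits to differ. We analyze the aggregate predictor and do not treat the fitting of a student. Constants are not optimized, and we report no experiments.

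## 2 Setup

**Logits.** Let $V\ge2$, $d=V-1$, $L\in(0,\infty]$ and $L_\circ=\min(L,1)$. At a fixed probe context the target is $p=\mathrm{softmax}(\ell)$, where

$$
\ell\in\mathcal L=\{\ell\in\mathbb R^V:\ \mathbf 1^\top\ell=0,\ \|\ell\|_\infty\le L\}.
$$

**Communication.** Node $i$ computes a message $Y_i\in\{0,1\}^{B_i}$ from $\ell$, public randomness $U$ and private randomness $U_i$. The $U_i$ are i.i.d. and independent of $U$. The aggregator computes a distribution $\hat P$ from $U$ and $Y^K=(Y_1,\dots,Y_K)$.

**Estimand.** The minimax risk of a protocol class is

$$
\inf_{\text{protocols}}\ \sup_{\ell\in\mathcal L}\ \mathbb E\,\mathrm{KL}(p\|\hat P).
$$

In their minimax problem, DH assume $e^L/V\le1-c_p$ and restrict to targets with $1-\|p\|_2^2\ge c_p$. All our lower bounds use logits of range at most $L$. Under their assumption these logits satisfy the restriction, so our results cover their formulation too.

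**Conventions.** Logarithms are natural unless marked. The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants, unless a subscript indicates otherwise.

## 3 A Cap-Free Quantizer and the Upper Bound

When $L\le1$, we round each of the $d$ differences $\ell_v-\ell_V$ stochastically and without bias to a uniform grid of $2^{\lfloor B/d\rfloor}$ points spanning $[-2L,2L]$. The decoder appends a zero and centers the result. When $L>1$, we use the following quantizer, which does not depend on $L$ or $K$.

**Algorithm 1.** Let $h=\min\{4,\,2C_\star2^{-B/d}\}$, with $C_\star$ the absolute constant of Lemma A.2. Partition the vocabulary into three possibly empty blocks of size at most $\lfloor V/2\rfloor$. The node shares a seed with the aggregator, as it shares a dither in FPLD. The seed selects a uniformly random block $G$ and an independent threshold $\tau\ge0$ with density $(1+\tau)^{-2}$.

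1. Compute $u_v=\sqrt{Vp_v}/h$ and the depth $t_v=\max\{0,-2\log u_v\}$.
2. If $u_v<1$, set $k_v=1$. Otherwise draw $k_v\in\{\lfloor u_v\rfloor,\lfloor u_v\rfloor+1\}$ so that $\mathbb E\log k_v=\log u_v$.
3. Send the vector $k$ and the bits $\mathbf 1\{\tau<t_v\}$, $v\in G$, as one index.
4. Decode by centering the vector with entries $2\log k_v-\hat t_v$, where
$$
\hat t_v=3(1+\tau)^2\,\mathbf 1\{v\in G,\ \tau<t_v\}.
$$

**Why these ingredients.** Steps 1 and 2 combine a square-root compander (Adler et al., 2022) with stochastic rounding of a vector on a sphere (Alistarh et al., 2017). Used alone, they would raise every small probability to a floor and create a bias that averaging cannot remove. Steps 3 and 4 cancel this bias with one random threshold, in the spirit of single-term debiasing (Rhee and Glynn, 2015). At depth $t$ the correction has variance at most $(1+t)^3$, while the loss weights that coordinate by a multiple of $e^{-t}$. The product is bounded at every depth.

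**Theorem 1 (Cap-free upper bound).** *For every $B\ge V$, the quantizer above is unbiased and uses at most $B$ bits. Suppose the nodes apply it independently to centered logits $\ell_i$, with caps $L_i$ and budgets $B_i\ge V$. Let $\hat P$ be the softmax of the average reconstruction, and put*

$$
p_i=\mathrm{softmax}(\ell_i),\qquad r=\mathrm{softmax}\Big(\frac1K\sum_i\ell_i\Big),\qquad \kappa_i=\max_v\frac{r_v}{p_{i,v}}.
$$

*Then, for every distribution $P^\star$,*

$$
\mathbb E\,\mathrm{KL}(P^\star\|\hat P)\le\mathrm{KL}(P^\star\|r)+\frac C{K^2}\sum_{i=1}^K\kappa_i\min(L_i^2,1)\,2^{-2B_i/(V-1)}.
$$

**Interpretation.** Under bandwidth isolation, $r=P^\star$ and $\kappa_i=1$. More generally, $\kappa_i\le e^2$ whenever $\ell_i$ is within $1$ of the average logit in sup norm. If the local models disagree strongly, $\kappa_i$ can be large and the bound of DH can be the better one. The proof is in Appendix B.1.

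## 4 Matching Lower Bound under Heterogeneous Bandwidth

**Protocol class.** In an *averaging protocol*, $U=(U_0,\Omega_1,\dots,\Omega_K)$ has independent components. Node $i$ encodes from $(\ell,U_0,\Omega_i,U_i)$. The aggregator reconstructs $\tilde\ell_i\in\mathbb R^V$ from $(Y_i,U_0,\Omega_i)$ and outputs $\mathrm{softmax}(K^{-1}\sum_i\tilde\ell_i)$. The only further requirement is that $\mathbb E[\tilde\ell_i\mid\ell,U_0]$ exist and be the same for all $i$. Write $\mathfrak M^{\rm avg}$ for the minimax risk of this class.

The class contains all independently randomized unbiased quantizers, and hence the scalar class of DH. It also contains independent copies of any biased quantizer. It excludes the coordinated quantizers of Suresh et al. (2022), for which the $1/K$ law fails.

**Theorem 2 (Exact rate of averaging).** *For all $K\ge1$, $V\ge2$, $L\in(0,\infty]$ and $B_1,\dots,B_K\ge V$,*

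$$
\mathfrak M^{\rm avg}\asymp\frac{\min(L^2,1)}{K^2}\sum_{i=1}^K2^{-2B_i/(V-1)}.
$$

*The lower bound holds for all budgets.*

Under its hypotheses, Theorem 2 of DH bounds the risk of dithered FPLD below by $c_pL^2(12K)^{-1}2^{-2B/V}$. That construction therefore loses a factor at least of order $c_pL^2$ even among averaging protocols. For scale, the caps in their WikiText-2 federation lie between $33$ and $77$.

The obstacle in the lower bound is that arbitrary reconstructions can be unbounded, so KL has no quadratic minorant. Appendix B.2 uses a minorant that is quadratic near zero and linear at infinity, and shows that averaging reduces it by at most a factor of order $K$.

**Allocation.** By convexity, equal budgets minimize the rate in Theorem 2. For distinct local logits, the water-filling rule of DH (their Theorem 6) minimizes the bound of Theorem 1 when its weights are set to $\kappa_i\min(L_i^2,1)$.

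## 5 Unconditional Rates and the Price of Symmetry

The remaining rates are expressed through the decreasing function

$$
\mathsf D(R)=\min\Big\{L^2,\ L,\ \log\Big(e+\frac V{1+R}\Big)\Big\}\,e^{-2R/d},\qquad R\ge0.
$$

Always $\mathsf D(R)\ge L_\circ^2e^{-2R/d}$, and the two sides have the same order when $R\gtrsim V$.

**Proposition 3 (Unrestricted benchmark).** *Over all protocols with $B_{\rm tot}$ uplink bits in total, in any number of rounds, the minimax risk satisfies $\mathfrak M\asymp\mathsf D(B_{\rm tot}\log2)$.*

This closes the gap of order $V^3KBe^{2L}$ in Corollary 12 of DH. For $L=\infty$ it is essentially a statement about KL covers of the simplex, which are studied by Tang and Polyanskiy (2021) and Compton et al. (2026). We claim no novelty for that case.

**Protocol class.** A protocol is *symmetric* if all nodes use the same $B$-bit encoder and the decoder is invariant under permutations of the messages. This is the class in the open question of DH. Write $\mathfrak M^{\rm sym}$ for its minimax risk.

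Put $M=2^B$. Given $(\ell,U)$, the messages are i.i.d. from some law $q$ on $M$ symbols. Define the capacity of this sampling channel by

$$
\mathsf C=\max_{\text{law of }q}I(q;Y^K),\qquad\text{and let}\quad\Lambda=|\log(K/M)|.
$$

**Lemma 4 (Size of the capacity).** *We have $\mathsf C\asymp\min(K,M)(1+\Lambda)$. More precisely,*

$$
K\{\Lambda-\log(1+\Lambda)-2\}\le\mathsf C\le K(\Lambda+2)\quad\text{if }K\le M,
$$

$$
\tfrac{M-1}2(\Lambda-2)\le\mathsf C\le\tfrac{M-1}2(\Lambda+C)\quad\text{if }K\ge M.
$$

Estimates of this kind are classical in universal compression (Xie and Barron, 1997; Orlitsky and Santhanam, 2004), and Baniasadi et al. (2026) give refined finite-sample bounds. We include a proof for completeness.

**Theorem 5 (Symmetric rate for all parameters).** *There is an absolute constant $C$ such that, with $\delta_V=CV^{-1/2}\log V$, for all $K,B\ge1$, $V\ge2$ and $L\in(0,\infty]$,*

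$$
\mathsf D(\mathsf C)\ \lesssim\ \mathfrak M^{\rm sym}\ \lesssim\ \mathsf D\Big(\frac{\mathsf C}{1+\delta_V}\Big).
$$

*In particular, $\mathfrak M^{\rm sym}\asymp\mathsf D(\mathsf C)$ whenever $\mathsf C\le V^{3/2}/\log V$.*

The protocol quantizes the target and protects the index with a channel code. As in parameter modulation (Merhav, 2014), the probability of a decoding error must be as small as the quantization error. The main step is a coding bound that is uniform in $K$ and $M$ (Lemma C.2).

For fixed $B$ and $V$, the slack $\delta_V$ can be removed.

**Theorem 6 (Exact order in the number of nodes).** *For all $K,B\ge1$, $V\ge2$ and $L\in(0,\infty]$,*

$$
\mathfrak M^{\rm sym}\asymp_{B,V}\min(L^2,1)\,K^{-(2^B-1)/(V-1)}.
$$

*An explicit protocol without public randomness attains this order.*

This answers the question of DH. Every symmetric protocol has a polynomial floor in $K$, whereas the unrestricted risk decays exponentially. However, symmetric protocols beat the order $K^{-1}$ as soon as $B>\log_2V$.

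Uniformly over $K$ and $B$, some slack is unavoidable.

**Proposition 7 (The slack is necessary).** *Fix $V\ge17$, $L\in(0,\infty]$ and $K=\lceil\sqrt d\,\rceil$. Then*

$$
\limsup_{B\to\infty}\frac{\log(1/\mathfrak M^{\rm sym})}{2\mathsf C/d}\le\Big(1+\frac1{5\sqrt d}\Big)^{-1}.
$$

*Hence Theorem 5 fails for any $\delta_V<1/(5\sqrt d)$.*

**Corollary 8 (When symmetry is free).** *If $B\ge V$ and $KB\le V^{3/2}/\log V$, then*

$$
\mathfrak M^{\rm sym}\asymp\mathfrak M\asymp\min(L^2,1)\,2^{-2KB/(V-1)}.
$$

The proofs are in Appendix C.

## 6 Discussion

The results separate three costs that dithered FPLD pays together. The factor $L^2$ comes from the quantizer and can be removed. The $1/K$ law comes from averaging and holds for every quantizer in our class. The cost of anonymity itself is the loss of information from $KB\log2$ to roughly $\mathsf C$.

**Dropout.** A symmetric protocol designed for $K'$ nodes keeps its guarantee whenever at least $K'$ messages arrive, provided losses are independent of the messages and of $U$. Thus tolerance of dropout does not require averaging either.

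**Open questions.** Our symmetric protocols assume that all nodes hold the same logit. The symmetric lower bounds remain valid when nodes observe only samples from $p$, because a node that knows $p$ can simulate them. The matching finite-sample rate is open. So is the logarithmic gap between Theorem 5 and Proposition 7.

## References

- Adler, A., Tang, J. and Polyanskiy, Y. (2022). Efficient representation of large-alphabet probability distributions. arXiv:2205.03752.
- Alistarh, D., Grubic, D., Li, J., Tomioka, R. and Vojnovic, M. (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.
- Baniasadi, M., Favano, A., Barletta, L. and Dytso, A. (2026). Sharper capacity bounds for the multinomial channel. arXiv:2612.21294.
- Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
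- Dubey, P. and Huo, X. (2026a). Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets. arXiv:2605.29642.
- Dubey, P. and Huo, X. (2026b). Bit-budgeted federated distillation and conformal prediction for language models. arXiv:2605.09986.
- Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.
- Gerzon, Y., Shomorony, I. and Weinberger, N. (2024). Capacity of frequency-based channels: Encoding information in molecular concentrations. arXiv:2405.07785.
- Heckel, R., Shomorony, I., Ramchandran, K. and Tse, D. (2017). Fundamental limits of DNA storage systems. *ISIT*.
- Makur, A. (2020). Coding theorems for noisy permutation channels. arXiv:2007.07507.
- Merhav, N. (2014). Exponential error bounds on parameter modulation–estimation for discrete memoryless channels. *IEEE Trans. Inf. Theory* 60.
- Orlitsky, A. and Santhanam, N. (2004). Speaking of infinity. *IEEE Trans. Inf. Theory* 50.
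- Ozarow, L. (1980). On a source-coding problem with two channels and three receivers. *Bell Syst. Tech. J.* 59.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Safaryan, M., Shulgin, E. and Richtárik, P. (2022). Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Inf. Inference* 11.
- Suresh, A. T., Sun, Z., Ro, J. H. and Yu, F. (2022). Correlated quantization for distributed mean estimation and optimization. arXiv:2203.04925.
- Taherzadeh, M. and Khandani, A. (2012). Single-sample robust joint source–channel coding. *IEEE Trans. Inf. Theory* 58.
- Tamir, R. and Weinberger, N. (2025). Achievable rates and error probability bounds of frequency-based channels of unlimited input resolution. arXiv:2504.18364.
- Tang, J. and Polyanskiy, Y. (2021). Capacity of noisy permutation channels. arXiv:2111.00559.
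- Vardhan, H. and Mazumdar, A. (2026). Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950.
- Wang, H. and Viswanath, P. (2009). Vector Gaussian multiple description with two levels of receivers. *IEEE Trans. Inf. Theory* 55.
- Xie, Q. and Barron, A. (1997). Minimax redundancy for the class of memoryless sources. *IEEE Trans. Inf. Theory* 43.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

# Supplementary Material

## A Preliminaries

Put $\phi(x)=e^x-1-x$ and $\psi(x)=\sqrt{1+x^2}-1$. For $z\in\mathbb R^V$, direct calculation gives

$$
\mathrm{KL}(p\|\mathrm{softmax}(\ell+z))=\log\sum_vp_ve^{z_v}-\sum_vp_vz_v=\min_{s\in\mathbb R}\sum_vp_v\phi(z_v-s).\tag{S1}
$$

The first form is also used by Dubey and Huo (2026b). We need the following elementary facts, where $x_\pm$ denote positive and negative parts.

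- We have $x^2\le(2+x_-)\phi(x)$ and $\psi\lesssim\phi$. For $x\ge0$, also $x^2e^{x/2}\lesssim\phi(x)$.
- The function $\psi$ is even and convex, and $s\mapsto\psi(\sqrt s)$ is concave and vanishes at zero. Hence $\psi(ax)\le a^2\psi(x)$ for $a\ge1$, and $\psi(x+y)\le2\psi(x)+2\psi(y)$.
- Let $Y_1,Y_2,\dots$ take finitely many values and be i.i.d. given $\xi$, and let $W$ be a function of $\xi$. The increments of $k\mapsto I(\xi;Y^k\mid W)$ are $H(Y_k\mid Y^{k-1},W)-H(Y_1\mid\xi)$. They are nonnegative and nonincreasing, so

$$
I(\xi;Y^k\mid W)\ge\min(k/K,1)\,I(\xi;Y^K\mid W).\tag{S2}
$$

### A.1 Information bounds

Let $\Pi$ be the prior under which $\theta_v=\ell_v-\ell_V$, $v\le d$, are i.i.d. uniform on $[0,L_\circ]$. Put $\Psi(z)=d^{-1}\sum_{v\le d}\psi(z_v-z_{v+1})$.

**Lemma A.1.**

*(a) On the support of $\Pi$, $\mathrm{KL}(p\|\mathrm{softmax}(\ell+z))\gtrsim\Psi(z)$ for all $z$.*

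*(b) Let $\ell$ follow $\Pi$, possibly conditioned on an event of probability at least $1/2$. If $I(\ell;\hat\ell)\le R$, then $\mathbb E\Psi(\hat\ell-\ell)\gtrsim L_\circ^2e^{-2R/d}$.*

*(c) For each $R\ge0$ there is a prior on $\mathcal L$ under which $I(\ell;\hat P)\le R$ implies $\mathbb E\,\mathrm{KL}(p\|\hat P)\gtrsim\mathsf D(R)$.*

*Proof.* (a) Here $p_v\ge1/(eV)$. Combine (S1), $\psi\lesssim\phi$ and $\psi(z_v-z_{v+1})\le2\psi(z_v-s)+2\psi(z_{v+1}-s)$.

(b) Let $\xi$ and $\hat\xi$ be the vectors of consecutive differences of $\ell$ and $\hat\ell$. The map $\theta\mapsto\xi$ preserves volume, so the differential entropy satisfies $H_{\rm d}(\xi)\ge d\log L_\circ-\log2$. Let $A=\int e^{-\psi}\in(1,\infty)$ and $s\ge1$. Gibbs' inequality for the density $\prod_v(s/A)e^{-\psi(sx_v)}$ gives

$$
d\log L_\circ-\log2-R\le H_{\rm d}(\xi-\hat\xi\mid\hat\xi)\le d\log(A/s)+ds^2\,\mathbb E\Psi(\hat\ell-\ell).
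$$

With $s=2eAe^{R/d}/L_\circ$, this yields $\mathbb E\Psi(\hat\ell-\ell)\ge s^{-2}$.

(c) We may assume $\hat P$ is strictly positive, since otherwise the loss is infinite. Let $a=\min\{L,\log(e+V/(1+R))\}$. If $a\le10$, then $\mathsf D(R)\le10L_\circ^2e^{-2R/d}$, and (a) and (b) suffice.

Otherwise put $g=\lfloor e^a-e\rfloor$ and $s=\lfloor V/g\rfloor$. Then $a-1\le\log g\le L$, $s\ge\max(1,R)$ and $V\le2sg$. Take disjoint blocks $G_1,\dots,G_s$ of size $g$, and draw $J_b\in G_b$ uniformly and independently. Give each $J_b$ weight $g$ and every other token weight $1$, and normalize. Each $J_b$ then has the same probability $w\ge1/(3s)$.

Gibbs' inequality and the AM–GM inequality give, respectively,

$$
\mathbb E\sum_b\log\frac{\hat P(G_b)}{\hat P(J_b)}\ge H(J_1,\dots,J_s\mid\hat P)\ge s\log g-R,\qquad\sum_b\log\frac1{\hat P(G_b)}\ge s\log s.
$$

The divergence is the sum of the nonnegative terms $p_v\log(p_v/\hat P_v)-p_v+\hat P_v$. Keeping only the tokens $J_b$,

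$$
\mathbb E\,\mathrm{KL}(p\|\hat P)\ge ws\{\log(wsg)-2\}\ge\tfrac13\{\log(g/3)-2\}\ge a/6\ge\mathsf D(R)/6.\qquad\square
$$

### A.2 Codebooks

For $0<h\le4$, let $\mathcal K_h$ be the set of vectors $k\in\{1,2,\dots\}^V$ such that $\|k-u\|_\infty\le1$ for some $u\ge0$ with $\|u\|_2=\sqrt V/h$. For $k\in\mathcal K_h$, let $P_k$ be the distribution proportional to $(k_v^2)_v$.

**Lemma A.2.** *There is an absolute constant $C_\star$ with $|\mathcal K_h|\le(C_\star/h)^d$. Also $|\mathcal K_4|\le2^{V/2}$. Every distribution $p$ satisfies*

$$
\min_{k\in\mathcal K_h}\mathrm{KL}(p\|P_k)\le2h^2,\qquad\max_{k\in\mathcal K_h}\mathrm{KL}(p\|P_k)\le\log(25V/h^2).
$$

*Proof.* The unit cubes centered on $\mathcal K_h$ have disjoint interiors and lie in the shell $\big|\|x\|_2/\sqrt V-1/h\big|\le3/2$. The ball of radius $\sqrt V$ has volume at most $(2\pi e)^{V/2}$. So the shell has volume at most $(2\pi e)^{V/2}\,3V(1/h+3/2)^d$. Since $1/h+3/2\le7/h$ and $V\le2d$, the first claim follows.

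For $h=4$, the inequalities $0\le k_v-1\le u_v$ give $\sum_v(k_v-1)\le\sum_v(k_v-1)^2\le V/16$. Therefore

$$
|\mathcal K_4|\le16^{V/16}\Big(\sum_{j\ge0}16^{-j}\Big)^V\le2^{V/2}.
$$

For strictly positive $p$, take $u_v=\sqrt{Vp_v}/h$ and $k_v=\lfloor u_v\rfloor+1$. Since $\phi(2\log y)\le2(y-1)^2$ for $y\ge1$, (S1) gives $\mathrm{KL}(p\|P_k)\le2\sum_vp_v/u_v^2=2h^2$. General $p$ follows by continuity. Finally, $\|k\|_2\le5\sqrt V/h$ on $\mathcal K_h$, so every entry of every $P_k$ is at least $h^2/(25V)$. $\square$

**Lemma A.3.**

*(a) There is an absolute constant $C_1$ such that, for $R\ge C_1d$, some codebook of at most $e^R$ distributions has the following property. Each target has divergence $O(L_\circ^2e^{-2R/d})$ from one codeword and $O(L_\circ^2(\log V+R/d))$ from every codeword.*

*(b) Fix the nodes, their budgets, a number $R\ge0$ and an absolute constant $C_0\ge1$. Suppose the unrestricted or the symmetric class attains risk $O(1)$, with cap $\infty$, for every vocabulary size $V'\ge2$ with $R\ge C_0(V'-1)$. Then the same class attains risk $O(\mathsf D(R))$ whenever $R<C_0d$.*

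*Proof.* (a) For $L>1$, apply Lemma A.2 with $h=C_\star e^{-R/d}$. For $L\le1$, divide the range $[-2L,2L]$ of each $\ell_v-\ell_V$ into $\lfloor e^{R/d}\rfloor$ equal cells and use their centers. Both claims follow from (S1), since $\phi(x)\lesssim x^2$ for $|x|\le4$.

(b) Here $e^{-2R/d}\asymp1$. The uniform output has loss $O(\min(L^2,L))$. Alternatively, merge the tokens into $V'=1+\lfloor R/C_0\rfloor$ groups of size at most $2V/V'$. Estimate the group probabilities, which is trivial if $V'=1$, and spread each estimate evenly over its group. By the chain rule, the risk is at most $O(1)+\log(2V/V')\lesssim\log(e+V/(1+R))$. Use the better of the two protocols. $\square$

## B Proofs for Sections 3 and 4

### B.1 Proof of Theorem 1

**Message length.** For $L\le1$ the quantizer uses $d\lfloor B/d\rfloor\le B$ bits. Algorithm 1 produces $k\in\mathcal K_h$, so it has at most $|\mathcal K_h|2^{\lfloor V/2\rfloor}$ messages. By Lemma A.2, this is at most $2^V\le2^B$ if $h=4$, and at most $(2C_\star/h)^d=2^B$ otherwise.

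**One node.** Let $z$ be the reconstruction error before centering. In Algorithm 1, $z_v=2\log(k_v/u_v)-\hat t_v$, and $2\log u$ differs from $\ell$ by a constant vector. We show that $\mathbb Ez=0$ and

$$
\sum_vp_v\big\{(\mathbb Ee^{z_v/K})^K-1\big\}\lesssim L_\circ^2K^{-1}2^{-2B/d}.\tag{S3}
$$

If $z_v$ has mean zero and lies in an interval of length $\Delta\le4$, Hoeffding's lemma bounds the expression in braces by $e^{\Delta^2/(8K)}-1\lesssim\Delta^2/K$. For $L\le1$ the grid step satisfies $\Delta\le\min\{4,16L2^{-B/d}\}$, which proves (S3).

Now consider Algorithm 1. If $u_v\ge1$, then $\hat t_v=0$, $\mathbb Ez_v=0$ and $\Delta=2\log(1+1/\lfloor u_v\rfloor)\le4/u_v$. This coordinate contributes $O(p_v/(Ku_v^2))=O(h^2/(KV))$ to (S3).

If $u_v<1$, write $t=t_v$ and $\hat t=\hat t_v$. Then $z_v=t-\hat t$, $p_v=h^2e^{-t}/V$, and

$$
\mathbb E\hat t=\int_0^t d\tau=t,\qquad\mathbb E\hat t^{\,2}=3\int_0^t(1+\tau)^2\,d\tau\le(1+t)^3.
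$$

The contribution is $(h^2/V)\{F(t)-e^{-t}\}$, where $F(t)=(\mathbb Ee^{-\hat t/K})^K$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$
F(t)\le\exp\Big\{-t+\frac{(1+t)^3}{2K}\Big\}.
$$

Note that $(1+t)^3e^{-t}\le4$. For $t\le\log K$, the second term in the exponent is therefore at most $2$, and $F(t)-e^{-t}\lesssim e^{-t}(1+t)^3/K\lesssim1/K$. For $t>\log K$, monotonicity gives $F(t)\le F(\log K)\le e^2/K$. So this coordinate also contributes $O(h^2/(KV))$. Summing over $v$ proves (S3).

**Aggregation.** Put $\bar z=K^{-1}\sum_iz_i$. Centering does not change the softmax. By unbiasedness, independence and AM–GM,

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(P^\star\|\hat P)-\mathrm{KL}(P^\star\|r)&=\mathbb E\log\sum_vr_ve^{\bar z_v}\le\sum_vr_v\Big\{\prod_i\mathbb Ee^{z_{i,v}/K}-1\Big\}\\
&\le\frac1K\sum_i\sum_vr_v\big\{(\mathbb Ee^{z_{i,v}/K})^K-1\big\}.
\end{aligned}
$$

Each expression in braces is nonnegative by Jensen's inequality. Apply $r_v\le\kappa_ip_{i,v}$ and (S3). $\square$

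### B.2 Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, we first show that independent real variables $x_1,\dots,x_K$ with a common mean $a$ and average $\bar x$ satisfy

$$
\frac1{K^2}\sum_i\mathbb E\psi(x_i)\le26\,\mathbb E\psi(\bar x).\tag{S4}
$$

Let $w_i=x_i-x_i'$, where $(x_i')$ is an independent copy. Then $\mathbb E\psi(\bar w)\le4\mathbb E\psi(\bar x)$. Given the magnitudes $|w_i|$, the signs are independent and uniform. By Khintchine's inequality, the conditional mean of $|\bar w|$ is at least $(\sum_iw_i^2/(3K^2))^{1/2}$. Jensen's inequality and the concavity of $\psi(\sqrt{\cdot})$ now give

$$
\mathbb E\psi(\bar w)\ge\frac1{3K^2}\sum_i\mathbb E\psi(w_i).
$$

Also, by Jensen's inequality, $\mathbb E\psi(w_i)\ge\mathbb E\psi(x_i-a)\ge\frac12\mathbb E\psi(x_i)-\psi(a)$ and $\psi(a)\le\mathbb E\psi(\bar x)$. These bounds combine to give (S4).

Draw $\ell\sim\Pi$ and put $z_i=\tilde\ell_i-\ell$. Given $(\ell,U_0)$, the $z_i$ are independent with a common mean. Apply (S4) to each consecutive difference of coordinates. With Lemma A.1(a), this gives

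$$
\mathbb E\,\mathrm{KL}(p\|\hat P)\gtrsim\mathbb E\Psi(\bar z)\gtrsim\frac1{K^2}\sum_i\mathbb E\Psi(z_i).
$$

Since $U$ is independent of $\ell$, we have $I(\ell;\tilde\ell_i)\le B_i\log2$. Lemma A.1(b) completes the proof. $\square$

## C Proofs for Section 5

### C.1 Proof of Proposition 3

Put $R=B_{\rm tot}\log2$. The output is a function of $U$ and the uplink transcript, so $I(\ell;\hat P)\le R$. Lemma A.1(c) gives the lower bound. If $R\ge C_1d$, split the index of the best codeword of Lemma A.3(a) among the nodes, as in the global-index protocol of DH. Lemma A.3(b) covers smaller $R$. $\square$

### C.2 Two explicit codes and the proof of Lemma 4

A *code of size $m$* uses public randomness to assign a law $q$ on $M$ symbols to each of $m$ indices. Its decoder sees $K$ i.i.d. draws from the law of the transmitted index. We may ignore permutation invariance, because sorting the messages and then shuffling them uniformly preserves their joint law.

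For $0<\rho\le1$, call $R$ *$\rho$-attainable* if, for every $m$, some code of size $m$ has error probability at most $(me^{-R})^\rho$ for each index. This is the form of Gallager's (1968) random-coding bound. Every $R\le0$ is attainable. Write $\gamma=\log(1/\rho)$.

**Lemma C.1.** *If $K\le M$, then $R_{\rm tag}=K\{(1-\rho)\Lambda-\gamma-2\}$ is $\rho$-attainable. If $K\ge M$, then $R_{\rm freq}=\frac{M-1}2(\Lambda-2)$ is $\rho$-attainable.*

*Proof.* The first code uses indexing, as in DNA storage (Heckel et al., 2017). Let $J\le M$ be a power of two. Assign to each index an independent uniformly random function $f:[J]\to[M/J]$. A node draws a uniform tag $j$ and sends $(j,f(j))$. The decoder selects an index consistent with all messages. If $T$ distinct tags occur, the error probability is at most $\min\{1,m(J/M)^T\}\le m^\rho(J/M)^{\rho T}$.

Choose $J\in[J_0,2J_0)$, where $J_0=Ke^{\rho\Lambda}/\rho$. If this $J$ exceeds $M$, then $R_{\rm tag}<0$ and there is nothing to prove. Otherwise, each tag repeats an earlier one with conditional probability at most $K/J$, so

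$$
\mathbb E(M/J)^{\rho(K-T)}\le\{1+(K/J)e^{\rho\Lambda}\}^K\le e^{\rho K}.
$$

Thus $K\{\log(M/J)-1\}\ge R_{\rm tag}$ is attainable.

For the second code, draw $\sqrt{q_1},\dots,\sqrt{q_{M-1}}$ independently and uniformly from $[0,M^{-1/2}]$, and give $q_M$ the remaining mass. Two independent codewords satisfy

$$
\mathbb E\Big(\sum_y\sqrt{q_yq_y'}\Big)^K\le\mathbb E\exp\Big\{-\frac K2\sum_{y<M}\big(\sqrt{q_y}-\sqrt{q_y'}\big)^2\Big\}\le\Big(\frac{2\pi M}K\Big)^{(M-1)/2}\le e^{-R_{\rm freq}}.\tag{S5}
$$

The left side bounds the pairwise error of maximum-likelihood decoding. Conclude with a union bound and $\min(1,x)\le x^\rho$. $\square$

*Proof of Lemma 4.* The histogram is sufficient for $q$. For $K\le M$, this gives $\mathsf C\le\log\binom{K+M-1}K\le K(\Lambda+2)$. For $K\ge M$, apply Lemma A.2 on $M$ symbols with $h=\sqrt{M/K}$. Comparing the output law with the uniform mixture of the $P_k^{\otimes K}$, as in Yang and Barron (1999), gives

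$$
\mathsf C\le\log|\mathcal K_h|+2Kh^2\le\tfrac{M-1}2(\Lambda+C).
$$

A random codeword of the tag code gives $\mathsf C\ge\mathbb ET\cdot\log(M/J)$, because the payloads at distinct tags are independent and uniform. Here $\mathbb ET=J\{1-(1-1/J)^K\}$. Taking $J=M/2$ shows $\mathsf C\gtrsim\min(K,M)$.

For $K\le M$, take instead $J\in[K(1+\Lambda),2K(1+\Lambda))$. If $J>M$, the claimed lower bound is negative. Otherwise $\mathbb ET\ge K(1-K/J)$ gives $\mathsf C\ge K\{\log(M/J)-1\}$, which implies the claim.

For $K\ge M$, minus the logarithm of the left side of (S5) is the cutoff rate of that prior. The cutoff rate is at most the mutual information (Gallager, 1968, Section 5.6), so $\mathsf C\ge R_{\rm freq}$. Together these bounds give the order of $\mathsf C$. $\square$

### C.3 A uniform coding bound

**Lemma C.2.** *There is an absolute constant $C_2$ such that, for all $K,B\ge1$ and $0<\rho\le e^{-8}$, the number $(1-C_2\rho\gamma)\mathsf C-C_2\rho^{-2}$ is $\rho$-attainable.*

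*Proof.* Put $\lambda=K/M$ and $n=\min(K,M)$. Call a quantity *negligible* if it is $O(\rho\gamma\,n(1+\Lambda)+\rho^{-2})$. By Lemma 4, it suffices to attain $\mathsf C$ minus a negligible quantity.

Lemma 4 gives $\mathsf C-R_{\rm tag}\le K(\rho\Lambda+\gamma+4)$ for $K\le M$, and $\mathsf C-R_{\rm freq}\lesssim M$ for $K\ge M$. Both are negligible if $\Lambda\ge1/\rho$. Assume from now on that $\rho\Lambda<1$. Following Gerzon et al. (2024), we pass to a Poisson channel.

**Step 1: a scalar input.** For a finitely supported law $P$ on $[0,\infty)$, let $X\sim P$, let $N$ be Poisson with mean $X$ given $X$, and write $I(P)=I(X;N)$. We use the maximum-entropy bound

$$
I(P)\le H(N)\le\log(1+a)+a\log(1+1/a)\le1+a,\qquad a=\mathbb EX.
$$

The sampling channel has finitely many outputs, so a finitely supported prior on $q$ attains $\mathsf C$. Replace the sample size $K$ by an independent Poisson variable of mean $K$. By (S2), the information is still at least $(1-K^{-1/2})\mathsf C$. Given $q$, the symbol counts are now independent Poisson variables with means $Kq_y$. Let $P$ be the law of $Kq_y$ for a uniformly random $y$. Then $\mathbb EX=\lambda$, and subadditivity and concavity of information give

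$$
MI(P)\ge\mathsf C-\mathsf C/\sqrt K.
$$

The loss is at most $\rho\mathsf C$ if $K\ge\rho^{-2}$, and is $O(\sqrt K(1+\Lambda))=O(\rho^{-2})$ otherwise. So it is negligible.

**Step 2: if $\lambda<\rho^2$, we may assume $X\le16$.** In this case $\Lambda>16$. Write $P=(1-\beta)P_0+\beta P_1$, with $P_0$ supported on $[0,16]$ and $P_1$ on $(16,\infty)$. Put $\epsilon=\mathbb E[X;X>16]$, so that $16\beta\le\epsilon\le\lambda$. Revealing the component costs at most $\beta\log(e/\beta)\le2\beta\Lambda+\lambda^2$, and $\beta I(P_1)\le\beta+\epsilon$. Hence

$$
I(P)\le I(P_0)+2\epsilon+2\beta\Lambda+\lambda^2\le I(P_0)+\epsilon\Lambda/4+\lambda^2.
$$

Let $P_2$ put mass $\sqrt\lambda$ at $1$ and the rest at $0$. Keeping only the input $1$ and applying data processing to $\{N\ge1\}$,

$$
I(P_2)\ge\sqrt\lambda\,\{(1-e^{-1})\Lambda/2-e^{-1}\}\ge\sqrt\lambda\,\Lambda/4.
$$

Put $w=\epsilon/\sqrt\lambda\in[\beta,\rho]$ and $P'=(1-w)P_0+wP_2$. This law is supported on $[0,16]$ and has mean at most $\lambda$. By concavity, $I(P')\ge(1-\rho)\{I(P)-\lambda^2\}$. Since $M\lambda^2\le\rho K$, we may replace $P$ by $P'$.

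In all cases we now have $\mathbb EX\le\lambda$, and $MI$ is at least $\mathsf C$ minus a negligible quantity, where $I=I(P)$.

**Step 3: a code from $P$.** Let $Q$ be the law of $N$. Define $\imath(x;j)=\log\{\mathbb P(N=j\mid X=x)/Q(j)\}$, and abbreviate $\imath=\imath(X;N)$. Take i.i.d. copies $(X_y,N_y)$, $y\le M$, and put $S=\sum_yN_y$. Fix $k\le K$ with $\alpha=\mathbb P(S=k)>0$.

Draw codewords $x$ independently from the law of $(X_y)$ given $S=k$. Transmit $q=x/\sum_yx_y$, with an arbitrary choice if $x=0$. The decoder keeps $k$ messages, forms their counts $(N_y)$, and maximizes the score $\sum_y\imath(x_y;N_y)$. Independent Poisson variables are multinomial given their sum. So the true codeword and the counts have exactly the law of $(X_y,N_y)_y$ given $S=k$.

For fixed counts, the exponential of the score has mean one under $P^{\otimes M}$. A competing codeword therefore scores at least $s$ with probability at most $e^{-s}/\alpha$. For any $\mu\ge0$, the error probability is at most

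$$
(m/\alpha)^\rho\,\mathbb E\big[e^{-\rho\sum_y\imath(X_y;N_y)}\mid S=k\big]\le m^\rho\alpha^{-2}e^{-\rho\mu k}\big(\mathbb Ee^{\rho(\mu N-\imath)}\big)^M.
$$

For a constant $b$, set $Z=b+\mu N-\imath$ and $\sigma^2=\mathbb E[Z^2e^{\rho Z_+}]$. Taylor's theorem gives $\log\mathbb Ee^{\rho Z}\le\rho\mathbb EZ+\rho^2\sigma^2$. Hence the following number is attainable:

$$
MI-\mu(\mathbb ES-k)-\frac2\rho\log\frac1\alpha-\rho M\sigma^2.\tag{S6}
$$

We take $\mu=0$ if $\lambda\ge\rho^2$, and $\mu=\Lambda$ otherwise.

**Step 4: the choice of $k$.** Since $\mathbb ES\le K$, Markov's inequality gives $\mathbb P(S\le K)\ge1/(K+1)$. If $\mu=0$, choose any $k\le K$ with $\alpha\ge(K+1)^{-2}$.

If $\mu=\Lambda$, then $X\le16$ and $\mathbb EN^2\le17\lambda$. The Chernoff bound based on $e^{-x}\le1-x+x^2/2$ gives $\mathbb P(S<\mathbb ES-t)\le e^{-t^2/(34K)}$. With $t=\sqrt{34K\log(2K+2)}$, some $k\in[\mathbb ES-t,K]$ has $\alpha\ge\frac12(K+1)^{-2}$. If $K>\rho^{-3}$, then $t\lesssim K^{2/3}\le\rho K$. Otherwise $t\lesssim\sqrt{K\gamma}\le\rho\gamma K+1/\rho$. Either way, $\Lambda t$ is negligible.

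The term $\rho^{-1}\log(1/\alpha)$ is negligible too, because $\log K\le\log n+\Lambda\le\rho^2n+2\gamma+1/\rho$. It remains to prove

$$
\sigma^2\lesssim\gamma(1+\Lambda)\min(\lambda,1),\tag{S7}
$$

unless Lemma C.1 already attains $MI$ up to a negligible loss.

**Step 5: the variance bound.** We have

$$
\mathbb Ee^{-\imath}\le1,\qquad\mathbb Ee^{\imath/2}\lesssim(1+\lambda)^{1/4}.\tag{S8}
$$

The first bound is immediate. For the second, every Poisson law gives $j$ probability at most $(1+j)^{-1/2}$. With $g(j)=1+j/(1+\lambda)$, the Cauchy–Schwarz inequality gives

$$
(\mathbb Ee^{\imath/2})^2\le\mathbb Eg(N)\sum_{j\ge0}\frac{(1+j)^{-1/2}}{g(j)}\lesssim\sqrt{1+\lambda}.
$$

*Case $\lambda\ge1$.* Take $b=\Lambda/2$. If $I\le\Lambda/2-1$, then $MI\le R_{\rm freq}+\Lambda/2$ and we are done. Otherwise $\mathbb EZ\le1$. By (S8), $\mathbb Ee^{-Z/2}\lesssim1$ and $\mathbb Ee^Z\le e^{\Lambda/2}$. In particular, $\mathbb EZ_-^2\lesssim1$ and $\mathbb EZ_+\lesssim1$. Splitting at $Z=0$ and $Z=\Lambda$,

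$$
\sigma^2\lesssim\mathbb EZ_-^2+\Lambda\,\mathbb EZ_++e^{-\Lambda/2}\,\mathbb Ee^Z\lesssim1+\Lambda.
$$

*Case $\rho^2\le\lambda<1$.* Take $b=0$, so that $Z=-\imath$ and $\mathbb E\phi(Z)\le I\le\lambda(2+\Lambda)$. On $\{Z\ge-8\gamma\}$ we have $Z^2e^{\rho Z_+}\lesssim\gamma\phi(Z)$. On the complement, $Z^2\lesssim e^{\imath/4}\le\rho^2e^{\imath/2}$. Now (S8) gives (S7).

*Case $\lambda<\rho^2$.* Take $b=0$, so that $Z=\Lambda N-\imath$. If $I\le\lambda(\Lambda-\gamma-2)$, then $MI\le R_{\rm tag}+\rho K\Lambda$ and we are done. Otherwise $\mathbb EZ\le\lambda(\gamma+2)$.

Since $e^{-Z}\le\lambda^N/Q(N)$, we have $\mathbb E[e^{-Z};N=j]\le\lambda^j$ for every $j$. It follows that $\mathbb E\phi(-Z)\le2\lambda+\mathbb EZ\lesssim\gamma\lambda$, and then

$$
\mathbb P(N\ge2)\le\mathbb P(Z\ge\Lambda/2)+e^{\Lambda/2}\,\mathbb E[e^{-Z};N\ge2]\lesssim\gamma\lambda/\Lambda.\tag{S9}
$$

We split $\sigma^2$ into three parts.

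- If $Z\le6\Lambda$, then $Z^2e^{\rho Z_+}\lesssim\Lambda\phi(-Z)$. This part is $O(\gamma\Lambda\lambda)$.
- If $Z>6\Lambda$ and $-\imath\ge Z/2$, then $Z^2e^{\rho Z}\lesssim e^{Z/4}\le\lambda^{3/2}e^{-\imath}$. This part is $O(\lambda)$.
- Otherwise $\Lambda N>Z/2>3\Lambda$, so $N\ge2$ and $Z^2e^{\rho Z}\le4\Lambda^2N^2e^{2N}$. For a Poisson variable of mean $x\le16$, both $\mathbb E[N^2e^{2N};N\ge2]$ and $\mathbb P(N\ge2)$ have order $x^2$. By (S9), this part is $O(\Lambda^2\,\mathbb P(N\ge2))=O(\gamma\Lambda\lambda)$.

This proves (S7), so every loss in (S6) is negligible. $\square$

### C.4 Proof of Theorem 5

Every symmetric protocol satisfies $I(\ell;\hat P)\le I(\ell;Y^K\mid U)\le\mathsf C$. Lemma A.1(c) gives the lower bound.

For the upper bound, fix $\rho_0\le e^{-8}$ with $C_2\rho_0\log(1/\rho_0)\le1/2$. Let $\rho=\min(\rho_0,d^{-1/2})$, so that $\rho\asymp d^{-1/2}$. Let $R$ be the attainable number from Lemma C.2. For a suitable constant in $\delta_V$,

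$$
R':=\frac{R-\rho^{-1}\log V}{1+3/(\rho d)}\ge\frac{\mathsf C}{1+\delta_V}-Cd.
$$

Since $\delta_V$ is bounded, there is an absolute $C_0\ge1$ such that $\mathsf C\ge C_0d$ implies $R'\ge C_1d$. In that case, take the codebook of Lemma A.3(a) at rate $R'$ and transmit the index of the best codeword. The decoding error probability is at most $e^{\rho(R'-R)}=V^{-1}e^{-3R'/d}$. The risk is therefore at most a constant times

$$
L_\circ^2\Big\{e^{-2R'/d}+\frac{\log V+R'/d}V\,e^{-3R'/d}\Big\}\lesssim L_\circ^2\exp\Big\{-\frac{2\mathsf C}{(1+\delta_V)d}\Big\}.
$$

This is both $O(1)$ and $O(\mathsf D(\mathsf C/(1+\delta_V)))$. If $\mathsf C<C_0d$, apply Lemma A.3(b) with $R=\mathsf C$. $\square$

### C.5 Proof of Theorem 6

Put $D=M-1$. Lemma 4 gives $\mathsf C\le\frac D2\log K+O_B(1)$, so Theorem 5 gives the lower bound.

For the upper bound, we place the message probabilities on a Cantor set, which protects leading digits more strongly than trailing ones. This idea comes from analog source–channel coding; see Taherzadeh and Khandani (2012). We choose gaps whose relative sizes are summable, so that they cost only a constant factor.

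Let $m=\lfloor\frac12\log_2K\rfloor$ and $J=\lfloor(mD-\lceil\log_2V\rceil)/d\rfloor$. If $J<1$, then $K=O_{B,V}(1)$ and the uniform output suffices. Assume $J\ge1$.

**Source string.** We describe the target by $mD$ bits. They consist of a padded header followed by the binary digits of $d$ integers $k_v-1\in[0,2^J)$, interleaved in decreasing significance. We claim that any string agreeing with the true one outside its last $j\ge0$ positions decodes with loss

$$
O_V(L_\circ^2\,4^{-J}16^j).\tag{S10}
$$

For $L\le1$, let $k_v$ index the cell of $\ell_v-\ell_V$ among $2^J$ equal cells of $[-2L,2L]$, and decode to cell centers. Each error is at most $4L\min(1,2^{j-J})$, and (S1) gives (S10).

For $L>1$, the header names a most probable token $v_*$. For $v\ne v_*$, put $a_v=\sqrt{p_v/p_{v_*}}$ and $k_v=\lceil2^Ja_v\rceil$. The decoder gives the named token $\hat a=1$, gives the others $\hat a_v=2^{-J}\hat k_v$, and outputs $\hat P\propto\hat a^2$. It reads an invalid header as token $1$.

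If $j\le dJ$, the header is correct, $|a_v-\hat a_v|\le2^{j-J}$ and $\hat a_v\ge2^{-J}$. By (S1) and $x\phi(\log(y/x))\le(x-y)^2/y$, the loss is at most

$$
\sum_{v\ne v_*}\frac{(a_v^2-\hat a_v^2)^2}{\hat a_v^2}\le d\,4^{j-J}(2+2^j)^2.
$$

If $j>dJ$, the loss is at most $\log(V4^J)=O_V(4^J)$. Both bounds imply (S10).

**Transmission.** Cut the string into $m$ layers $(\beta_{1,s},\dots,\beta_{D,s})$, where $s=0$ is the last layer. Put

$$
w_s=2^{s+1}-(3/2)^s,\qquad\eta=\frac{2^{-m-1}}D,\qquad q_y=\eta\sum_{s<m}w_s\beta_{y,s}\quad(y\le D).
$$

Since $\sum_{s<m}w_s<2^{m+1}$, these masses sum to less than one. Give $q_M$ the remainder. Each node sends one draw from $q$. The decoder rounds each of the first $D$ empirical frequencies to the nearest possible value of $q_y$ and reads off its digits.

We have $w_s-\sum_{s'<s}w_{s'}=(3/2)^s$. So if $s$ is the highest layer containing an error, some frequency deviates from its mean by at least $\eta(3/2)^s/2$. By Hoeffding's inequality and $K\eta^2\ge1/(4D^2)$, this has probability at most $2D\exp\{-(9/4)^s/(8D^2)\}$. By (S10), the risk is at most

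$$
O_V(L_\circ^24^{-J})\Big\{1+2D\sum_{s\ge0}16^{(s+1)D}e^{-(9/4)^s/(8D^2)}\Big\}.
$$

The series converges, and $4^{-J}\lesssim_{B,V}K^{-D/d}$. $\square$

### C.6 Proof of Proposition 7

An encoder must either spend bits on private randomness or risk duplicate messages. The second case is handled by a multiple-description argument in the style of Ozarow (1980) and Wang and Viswanath (2009). In this proof, constants may depend on $V$ and $L$.

Define $b$ by $e^{-2b/d}=2\mathfrak M^{\rm sym}$. By Theorem 5, $b\to\infty$ as $B\to\infty$. Choose a protocol and a fixed value of $U$ whose Bayes risk under $\Pi$ is at most $e^{-2b/d}$. Let $q_\ell$ be the message law, and call $y$ *heavy* if $q_\ell(y)\ge e^{-b/(2d)}$.

The heavy messages have total $q_\ell$-mass either at most $1/2$ or more than $1/2$. Condition $\Pi$ on the more probable of these two events. The risk is now at most $2e^{-2b/d}$, so Lemma A.1(a,b) gives

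$$
I(\ell;Y^K)\ge b-O(1).\tag{S11}
$$

**Small heavy mass.** Here $H(Y_1\mid\ell)\ge b/(4d)$, so $I(\ell;Y^K)\le K\{\log M-b/(4d)\}$. With (S11), this gives $K\log M\ge b\{1+K/(4d)\}-O(1)$.

**Large heavy mass.** For $j<K$, let $\mathrm{KL}_j$ be the decoder's loss on the input $(Y_1,\dots,Y_{K-1},Y_j)$. Restricting the risk to the event $Y_K=Y_j$ shows that $\mathbb E[q_\ell(Y_j)\,\mathrm{KL}_j]\le2e^{-2b/d}$. Hence

$$
\mathbb P\big(Y_j\text{ is heavy and }\mathrm{KL}_j>e^{-b/d}\big)\le2e^{-b/(2d)}=o(1).
$$

Some $Y_j$ with $j<K$ is heavy with probability at least $1-2^{1-K}$. So $\min_j\mathrm{KL}_j\le e^{-b/d}$, except with probability $2^{1-K}+o(1)$.

Let $W$ be the cell containing $\theta$ in a grid of mesh $e^{-b/(2d)}$. It takes $O(e^{b/2})$ values. The prior has bounded density, so $H(W)=b/2+O(1)$. By Lemma A.1(a), an output with loss at most $e^{-b/d}$ confines $W$ to $O(1)$ cells. Fano's inequality for lists therefore gives

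$$
I(W;Y^{K-1})\ge\{1-2^{1-K}-o(1)\}\,b/2.
$$

By (S11), $I(\ell;Y^K\mid W)\ge b/2-O(1)$. By (S2), $I(\ell;Y^{K-1}\mid W)\ge(1-1/K)b/2-O(1)$. Add the two bounds for $Y^{K-1}$, using $2^{1-K}\le1/(2K)$ for $K\ge4$:

$$
(K-1)\log M\ge I(\ell;Y^{K-1})\ge b\{1-3/(4K)-o(1)\}.
$$

Thus $K\log M\ge b\{1+1/(4K)-o(1)\}$.

Both $K/(4d)$ and $1/(4K)$ are at least $1/(5\sqrt d)$. Lemma 4 gives $\mathsf C\sim K\log M$, which completes the proof. $\square$

### C.7 Proof of Corollary 8

The hypotheses imply $K\le\sqrt V/\log V\le M$ and $\log(1+B)\lesssim\log V$. Lemma 4 gives $\mathsf C=KB\log2-O(V)$ and $\mathsf C\gtrsim K(1+\Lambda)\ge B\log2\gtrsim V$. Hence $\mathsf D(\mathsf C)\asymp L_\circ^22^{-2KB/d}$. Since $\mathsf C\le KB\le V^{3/2}/\log V$, Theorem 5 and Proposition 3 give the claim. $\square$
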